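\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}

\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\theoremstyle{remark}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title{\bf Spectral estimates by periodization for a class of distributed order FDE matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent This note concerns the $n\times n$ Toeplitz matrix $A_n$ with symbol $\sum_{j=0}^{n-1}n^{-j/n}|\theta|^{2-j/n}$, a model for discretized distributed order fractional differential equations (FDEs). Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio placed $n$ times its smallest eigenvalue between two explicit constants, up to errors $O(1/n)$, using a different method for each bound. We deduce both bounds from one short lemma, which rests on the fact that reducing a real number modulo $2\pi$ to $[-\pi,\pi]$ cannot increase its absolute value. The proof needs no asymptotic expansion and is valid for every $n\ge1$. The lower bound holds with no error term, and the error in the upper bound is at most $\pi^2/n$.\\[2ex]
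\textbf{Subclass:} MSC 15B05, 15A18, 26A33
\end{abstract}

\section{Introduction}

The discretization of a distributed order FDE on a uniform grid leads to sums of dense Toeplitz matrices, one for each sampled order of differentiation \cite{MaSe21}. The smallest eigenvalue of such a sum affects its conditioning, and hence the choice of an iterative solver. If the number of sampled orders grows with the matrix size, then the symbol changes with the size, and the classical results for a fixed symbol do not apply directly.

The model case is $A_n\coloneqq T_n(f_n)$, where
\[
f_n(\theta)\coloneqq\sum_{j=0}^{n-1}h^{jh}|\theta|^{2-jh},\qquad h\coloneqq\frac1n .
\]
Its smallest eigenvalue $\lambda_1(A_n)$ was shown to be $O(1/n)$ in \cite{BoGr21}. The main result of Bogoya, Grudsky, Serra-Capizzano, and Tablino-Possio \cite[Theorems 2.1 and 2.2]{BGST} is
\begin{equation}\label{eq:source}
k_2+O\Big(\frac1n\Big)\le n\lambda_1(A_n)\le k_1+O\Big(\frac1n\Big),
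\end{equation}
where
\begin{align*}
k_1&\coloneqq\Big\{\int_0^\infty\frac{u^2-u}{\log u}\cdot\frac{\cos^2(u/2)}{(u^2-\pi^2)^2}\dd u\Big\}
\Big\{\int_0^\pi\frac{\cos^2(u/2)}{(u^2-\pi^2)^2}\dd u\Big\}^{-1},\\
k_2&\coloneqq\frac1\pi\int_0^\pi\frac{u^2-u}{\log u}\dd u .
\end{align*}
Let $k_*$ be defined like $k_1$, but with both integrals taken over $(0,\infty)$. Then $k_*<k_1$. The calculation in \cite{BGST} leads to $k_*$, which is presumably the intended constant, so we work with this smaller value. We prove that
\begin{equation}\label{eq:main}
k_2\le n\lambda_1(A_n)\le k_*+\frac{\pi^2}{n}\qquad\text{for every }n\ge1 .
\end{equation}

The only earlier proof of \eqref{eq:source} that we know is the one in \cite{BGST}. It begins with an asymptotic expansion of $f_n$. For the upper bound it inserts the first eigenfunction of the discrete Laplacian in the Rayleigh quotient, and then studies three $n$-dependent integrals: the main term, the normalization, and the remainder. For the lower bound it follows B\"ottcher and Grudsky \cite{BoGr98}, adding to the symbol a periodic function that leaves the matrix unchanged. It then localizes the infimum of the new symbol and optimizes the added function. Here these steps are replaced by Lemma~\ref{lm:fold}, applied once with matrix size $n$ and once with matrix size $1$.

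The ingredients have a history. Periodizing a band-limited function is a classical way to produce a trigonometric polynomial; see, for instance, \cite[Section 6]{CaVa}. The density $w$ used below is Bohman's kernel \cite{Bohman}, and it is also the limiting profile of the test functions in \cite{BGST}. The case of size $1$ of the lemma is a dual form of the device from \cite{BoGr98}, as applied in \cite{BGST}. The constant $k_2$ is of the type given by the method of Li and Yau \cite{LiYau}, adapted to fractional Laplacians on lattices in \cite{Wang}. For the fixed symbols $|2\sin(\theta/2)|^\alpha$ with $0<\alpha<2$, eigenvalue bounds valid for every size were recently obtained by Dirichlet--Neumann bracketing \cite{Wszola}. Our contribution is the observation that periodization yields both constants in \eqref{eq:main} directly, at each fixed $n$.

Section~\ref{sc:proof} contains the whole proof of \eqref{eq:main}. Section~\ref{sc:constants} discusses the numerical values of the constants, and Section~\ref{sc:final} concludes.

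\section{The problem and its solution}\label{sc:proof}

For a real function $b$ integrable on $[-\pi,\pi]$, let $T_m(b)$ be the $m\times m$ matrix with entries $\frac1{2\pi}\int_{-\pi}^{\pi}b(\theta)\e^{-\ii(j-k)\theta}\dd\theta$. By the Rayleigh principle, its smallest eigenvalue is
\begin{equation}\label{eq:ray}
\lambda_1(T_m(b))=\min_\psi\frac1{2\pi}\int_{-\pi}^{\pi}b(\theta)|\psi(\theta)|^2\dd\theta,
\end{equation}
where $\psi$ runs over the sums $\sum_{j=0}^{m-1}x_j\e^{\ii j\theta}$ such that $|\psi|^2$ has mean $1$. We write $\widehat\rho(t)\coloneqq\int_\R\rho(u)\e^{-\ii tu}\dd u$.

Besides basic Fourier analysis, we use only the Fej\'er--Riesz factorization \cite[Theorem 1.2.1]{Szego}: \emph{every nonnegative trigonometric polynomial of degree less than $m$ equals $|\sum_{j=0}^{m-1}x_j\e^{\ii j\theta}|^2$ for some complex numbers $x_j$.} Remark~\ref{rm:explicit} shows how to avoid even this.

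\begin{lemma}\label{lm:fold}
Let $b\colon\R\to[0,\infty)$ be even, and nondecreasing on $[0,\infty)$. Let $m\ge1$, and let $\rho$ be a probability density on $\R$ with $\widehat\rho(k)=0$ for all integers $k$ such that $|k|\ge m$. Then
\[
\lambda_1(T_m(b))\le\int_\R b(u)\rho(u)\dd u .
\]
\end{lemma}

\begin{proof}
The periodization $R(\theta)\coloneqq2\pi\sum_{\ell\in\Z}\rho(\theta+2\pi\ell)$ is nonnegative, has mean $1$, and has Fourier coefficients $\widehat\rho(k)$. It therefore agrees almost everywhere with a nonnegative trigonometric polynomial of degree less than $m$, that is, with $|\psi|^2$ for some $\psi$ admissible in \eqref{eq:ray}. For $|\theta|\le\pi$ we have $|\theta|\le|\theta+2\pi\ell|$, so $b(\theta)\le b(\theta+2\pi\ell)$. Hence
\[
\lambda_1(T_m(b))\le\sum_{\ell\in\Z}\int_{-\pi}^{\pi}b(\theta)\rho(\theta+2\pi\ell)\dd\theta\le\int_\R b(u)\rho(u)\dd u .\qedhere
\]
\end{proof}

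We treat the symbol as a Riemann sum in the order of differentiation. Put
\[
g_n(u)\coloneqq h\sum_{j=0}^{n-1}|u|^{2-jh},\qquad
g(u)\coloneqq\int_1^2|u|^\alpha\dd\alpha=\frac{u^2-|u|}{\log|u|},
\]
so that $nf_n(\theta)=g_n(n\theta)$ exactly. If $F$ is monotone on $[1,2]$, its integral lies between its left and right Riemann sums, and so
\begin{equation}\label{eq:riemann}
h\sum_{j=0}^{n-1}F(2-jh)-\int_1^2F(\alpha)\dd\alpha
\quad\text{lies between $0$ and }\frac{F(2)-F(1)}n .
\end{equation}
Taking $F(\alpha)=|u|^\alpha$ gives $g_n(u)\le g(u)+u^2/n$ for all real $u$.

\subsection{Upper bound for $\lambda_1(A_n)$}

\begin{theorem}\label{th:upper}
For every $n\ge1$ we have $n\lambda_1(A_n)\le k_*+\pi^2/n$.
\end{theorem}

\begin{proof}
Let $\phi(x)\coloneqq\sqrt2\cos(\pi x)$ for $|x|\le\frac12$ and $\phi(x)\coloneqq0$ otherwise. Then $\widehat\phi(u)=2\sqrt2\,\pi\cos(u/2)/(\pi^2-u^2)$. Set
\[
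w(u)\coloneqq\frac{\widehat\phi(u)^2}{2\pi}=\frac{4\pi\cos^2(u/2)}{(u^2-\pi^2)^2}.
\]
Since $\phi$ is absolutely continuous, Plancherel's theorem gives
\[
\int_\R w=\int_\R\phi^2=1,\qquad\int_\R u^2w(u)\dd u=\int_\R(\phi')^2=\pi^2 .
\]
As $g$ and $w$ are even, the first identity shows that $k_*=\int_\R gw$.

By Fourier inversion $\widehat w=\phi*\phi$, which vanishes outside $(-1,1)$. Thus the density $\rho(\theta)\coloneqq nw(n\theta)$ satisfies $\widehat\rho(k)=\widehat w(k/n)=0$ for $|k|\ge n$. Lemma~\ref{lm:fold} with $m=n$ and $b(\theta)=g_n(n\theta)$ yields
\begin{equation}\label{eq:upper}
n\lambda_1(A_n)\le\int_\R g_nw\le\int_\R\Big(g(u)+\frac{u^2}n\Big)w(u)\dd u=k_*+\frac{\pi^2}n,
\end{equation}
as claimed.
\end{proof}

\subsection{Lower bound for $\lambda_1(A_n)$}

Now $A_n$ supplies the density, and the lemma is applied to a $1\times1$ matrix.

\begin{theorem}\label{th:lower}
For every $n\ge1$ we have $n\lambda_1(A_n)\ge k_2$.
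\end{theorem}

\begin{proof}
Let $\psi$ attain the minimum in \eqref{eq:ray} for $A_n$. Define a probability density by $\rho(u)\coloneqq\frac1{2\pi n}|\psi(u/n)|^2$ for $|u|\le n\pi$ and $\rho(u)\coloneqq0$ otherwise. For an integer $k\ne0$, the number $\widehat\rho(k)$ is the Fourier coefficient of $|\psi|^2$ of index $kn$. It vanishes because $|\psi|^2$ has degree less than $n$. Lemma~\ref{lm:fold} with $m=1$ and $b=g_n$ yields
\[
n\lambda_1(A_n)=\int_\R g_n\rho\ge\lambda_1(T_1(g_n))=\frac1\pi\int_0^\pi g_n=h\sum_{j=0}^{n-1}F(2-jh),
\]
where $F(\alpha)\coloneqq\frac1\pi\int_0^\pi u^\alpha\dd u=\frac{\pi^\alpha}{\alpha+1}$. This function increases on $[1,2]$, since $F'/F=\log\pi-\frac1{\alpha+1}>0$. By \eqref{eq:riemann}, the last sum is at least $\int_1^2F=\frac1\pi\int_0^\pi g=k_2$.
\end{proof}

Theorems~\ref{th:upper} and~\ref{th:lower} prove \eqref{eq:main}, and hence \eqref{eq:source}. Because $k_*<k_1$, they also give the consequence recorded in \cite{BGST}:
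\[
k_2\le n\lambda_1(A_n)\le k_1\qquad\text{for all sufficiently large }n .
\]

\begin{remark}\label{rm:explicit}
In both applications of the lemma the periodization is explicit, so the Fej\'er--Riesz factorization is only a convenience. In Theorem~\ref{th:lower} we have $R=1$. In Theorem~\ref{th:upper} we have
\[
R=\frac1n\int_0^1|\psi_t|^2\dd t,\qquad
\psi_t(\theta)\coloneqq\sum_{j=0}^{n-1}\phi\Big(\frac{j+t}n-\frac12\Big)\e^{\ii j\theta},
\]
since both sides have $k$th Fourier coefficient $\int_\R\phi(x+k/n)\phi(x)\dd x$. It then suffices to integrate in $t$ the inequality $\lambda_1(T_n(b))\int_{-\pi}^\pi|\psi_t|^2\le\int_{-\pi}^\pi b|\psi_t|^2$.
\end{remark}

\section{A few remarks on the numerical constants}\label{sc:constants}

The values reported in \cite{BGST} are $k_2\approx2.2945$ and $k_1\approx12.9301$. The bound $n\lambda_1(A_n)\le12.9301$ also follows from our proof, for every $n$ and without quadrature. Indeed, H\"older's inequality gives $\int_\R|u|^\alpha w(u)\dd u\le\pi^\alpha$ for $1\le\alpha\le2$. Inserting this in the first inequality of \eqref{eq:upper}, and in $k_*=\int_\R gw$, we get
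\[
n\lambda_1(A_n)\le g_n(\pi)\le\pi^2<9.87,\qquad
k_*\le g(\pi)=\frac{\pi^2-\pi}{\log\pi}<5.88 .
\]
For comparison, the computations in \cite[Table 1]{BoGr21} give $n\lambda_1(A_n)\approx5.0673$ at $n=2048$. The number $g(\pi)$ appears in that paper as a heuristic approximation of $n\lambda_1(A_n)$.

The decimal $12.9301$ is in fact larger than both $k_*$ and $k_1$. The function $\widehat\phi(u)=\int_{-1/2}^{1/2}\phi(x)\cos(ux)\dd x$ decreases on $[0,\pi]$ to $\widehat\phi(\pi)=1/\sqrt2$. Hence $w\ge\frac1{4\pi}$ on $[-\pi,\pi]$, and
\[
k_1=k_*\Big\{\int_{-\pi}^\pi w\Big\}^{-1}\le2k_*<11.76 .
\]
So Theorem~\ref{th:upper} gives the upper estimate in \eqref{eq:source} whether the constant is read as the printed formula, the printed decimal, or $k_*$.

\section{Conclusions}\label{sc:final}

Both estimates of \cite{BGST} for $\lambda_1(A_n)$ follow from one periodization inequality, and the dependence of the symbol on $n$ costs only the error of a monotone Riemann sum. The resulting bounds hold for every matrix size. We do not claim that $k_2$ or $k_*$ is optimal; the computed value quoted above suggests that the lower bound, in particular, leaves room for improvement when $n$ is large.

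\begin{thebibliography}{10}

\bibitem{BoGr21}
{\sc Bogoya, M., Grudsky, S.M., Mazza, M., and Serra-Capizzano, S.}
On the extreme eigenvalues and asymptotic conditioning of a class of Toeplitz matrix-sequences arising from fractional problems.
{\em arXiv:2112.02685} (2021).

\bibitem{BGST}
{\sc Bogoya, M., Grudsky, S.M., Serra-Capizzano, S., and Tablino-Possio, C.}
Fine spectral estimates with applications to the optimally fast solution of large FDE linear systems.
{\em arXiv:2112.02681} (2021). Statements and constants are quoted from this version.

\bibitem{Bohman}
{\sc Bohman, H.}
Approximate Fourier analysis of distribution functions.
{\em Ark. Mat. 4} (1961), 99--157.

\bibitem{BoGr98}
{\sc B\"ottcher, A., and Grudsky, S.M.}
On the condition numbers of large semi-definite Toeplitz matrices.
{\em Linear Algebra Appl. 279} (1998), 285--301.

\bibitem{CaVa}
{\sc Carneiro, E., and Vaaler, J.D.}
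Some extremal functions in Fourier analysis, III.
{\em arXiv:0809.4053} (2008).

\bibitem{LiYau}
{\sc Li, P., and Yau, S.-T.}
On the Schr\"odinger equation and the eigenvalue problem.
{\em Comm. Math. Phys. 88} (1983), 309--318.

\bibitem{MaSe21}
{\sc Mazza, M., Serra-Capizzano, S., and Usman, M.}
Symbol-based preconditioning for Riesz distributed-order space-fractional diffusion equations.
{\em Electron. Trans. Numer. Anal. 54} (2021), 499--513.

\bibitem{Szego}
{\sc Szeg\H{o}, G.}
{\em Orthogonal polynomials}, 4th ed.
American Mathematical Society, Providence, RI, 1975.

\bibitem{Wang}
{\sc Wang, J.}
Eigenvalue estimates for the fractional Laplacian on lattice subgraphs.
{\em arXiv:2303.15766} (2023).

\bibitem{Wszola}
{\sc Wszo{\l}a, J.}
Eigenvalues of Hermitian Toeplitz matrices with Fisher--Hartwig symbols.
{\em arXiv:2610.01498} (2026).

\end{thebibliography}

\end{document}
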